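# A Short Proof of Efficiency and Multiple Robustness for Longitudinal Path-Specific Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatments are repeated and each is followed by several mediators, a path-specific mean can be identified by the edge g-formula. Ou, He and Nabi (2026) found the efficient influence function of this functional and showed that two one-step estimators are efficient and multiply robust. We reprove their three theorems and two corollaries from one elementary fact: a telescoping sum of weighted residuals is unbiased if either its weights or its regressions are correct. Taking the weights from a perturbed law and the regressions from the true law gives a single function that is unbiased under both laws. One subtraction then yields the influence function, with no score decomposition, no derivative of a nuisance function, and no second-order remainder. Each half of the same fact gives the remainder of one of the two estimators in a few lines. For the density-based estimator, the proof uses fewer rate conditions than the original.

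**Key words:** Causal mediation analysis; Double robustness; Edge g-formula; Efficient influence function; Longitudinal data; One-step estimation.

## 1. Introduction

Path-specific effects describe how much of a treatment effect travels along chosen causal pathways. Under suitable graphical conditions they are identified by the edge g-formula, in which each variable responds to its own assigned treatment history (Avin et al., 2005; Shpitser and Tchetgen Tchetgen, 2016). Efficient estimation with a single treatment was developed for one mediator by Tchetgen Tchetgen and Shpitser (2012), for two by Miles et al. (2020), and for any number by Zhou (2022).

Ou et al. (2026) allow repeated treatments with arbitrary sequences of intermediate variables. Their Theorem 1 gives the efficient influence function (EIF), and their Theorems 2 and 3 give the limit distributions of a density-based and a regression-based one-step estimator. They obtain the EIF by splitting the score into one component per variable, differentiating each factor of the functional, and recentering each contribution. Their density-based remainder is a sum of nine expressions, organized by a partition of the mediators and then expanded into six families of products.

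General methods offer two other routes to an EIF of this type. One differentiates the nested regressions recursively. Balkus et al. (2026) do this with point-mass perturbations and Riesz representers. The other finds an expansion with a second-order remainder and shows that the remainder has derivative zero (Kennedy, 2022; Díaz et al., 2023). Exact remainders are available for the g-formula (Luedtke et al., 2017; Rotnitzky et al., 2017) and for general nested regressions (Chernozhukov et al., 2022). Both routes must track how the regressions move along a submodel.

This paper makes three contributions. *First,* we derive the EIF without moving the regressions. Let $D(W,\mu)$ be the usual sum of weighted residuals. With weights $W_\epsilon$ from a perturbed law $P_\epsilon$ and regressions $\mu$ from $P$, double robustness gives the exact identity

$$
\psi(P_\epsilon)-\psi(P)=(P_\epsilon-P)\,D(W_\epsilon,\mu).
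$$

The EIF can be read off from it. *Second,* we obtain the density-based remainder by seeing which nuisance functions occur in each weight. No partition is needed, and some of the original rate conditions drop out. *Third,* a uniform indexing reduces the four kinds of term in the regression-based remainder to one.

The ingredients are known, and what we add is the short argument assembled from them. The function $D$ is of the type studied by Bang and Robins (2005) and Molina et al. (2017). Our Lemma 1, which we prove directly, and the remainder identity (S4) are special cases of the mixed-bias lemma of Chernozhukov et al. (2022), the closest earlier result. Links from double robustness or orthogonality to influence functions appear in Robins and Rotnitzky (2001), Ying (2024) and Chen et al. (2026). Telescoping the regressions of one law under another is the device behind the performance-difference lemma of Kakade and Langford (2002). Our regression-based argument starts from the same comparison as that of Ou et al., and uses a form of the weights that Zhou (2022) gave for one treatment.

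Section 2 defines the functional. Section 3 introduces the estimators and states the EIF, Section 4 states the asymptotic results, and Section 5 closes with a discussion. The Supplementary Materials contain a glossary, all proofs, and an example.

## 2. Target parameter and assumptions

A study records baseline covariates $C$, then $K$ binary treatments, and finally an outcome $Y$. The $k$th treatment is followed by intermediate variables $X_{k,1},\dots,X_{k,R_k}$. We have $n$ independent observations from a law $P$ in the nonparametric model, and write $Ph=\int h\,dP$ and $P_nh$ for the sample mean.

List the non-treatment variables in time order as $Z_0=C,Z_1,\dots,Z_N=Y$. Wherever two of them are adjacent, insert a treatment that is identically zero and is set to zero by every assignment. An observation is then

$$
O=(Z_0,A_1,Z_1,\dots,A_N,Z_N).
$$

Put $H_i=(Z_0,\dots,Z_i)$ and $\mathbf A_i=(A_1,\dots,A_i)$. The pathways of interest assign to each $Z_i$ a treatment history $a^i\in\{0,1\}^i$. We allow these histories to be arbitrary. Let $I_i=\mathbb I(\mathbf A_i=a^i)$ and $I_0=1$.

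For a treatment history $b$ of length at least $j$, define

$$
\pi_j(b)=P(A_j=b_j\mid \mathbf A_{j-1}=b_{1:j-1},H_{j-1}),
\qquad
g_j(b)=P(\mathbf A_j=b_{1:j}\mid H_j),
$$

with $g_0=1$. For $1\le j<N$, let $f_j(b)$ be the conditional density of $Z_j$ given $\mathbf A_j=b_{1:j}$ and $H_{j-1}$, with respect to a measure $\nu_j$. At inserted treatments, both $\pi_j$ and its estimate equal one.

Let $P^*$ be the law of $H_N$ obtained by drawing $Z_0$ from $P$ and then each $Z_i$ from $P(\,\cdot\mid I_i=1,H_{i-1})$. The edge g-formula is

$$
\psi(P)=P^*Y,
$$

and we assume $P^*|Y|<\infty$. The results below concern this functional, so the causal assumptions that identify it play no role. The sequential regressions are

$$
\mu_N=Y,\qquad \mu_{i-1}=E(\mu_i\mid I_i=1,H_{i-1}). \tag{1}
$$

Thus $\mu_i$ is the conditional mean of $Y$ given $H_i$ under $P^*$. In particular, $P^*|\mu_i|<\infty$ and $P\mu_0=\psi(P)$.

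With respect to $P_{Z_0}\otimes\nu_1\otimes\cdots\otimes\nu_{i-1}$, the density of $H_{i-1}$ under $P$ restricted to $\{I_i=1\}$ and its density under $P^*$ are, respectively,

$$
p_i=\prod_{j\le i}\pi_j(a^i)\prod_{j<i}f_j(a^i),
\qquad
p_i^*=\prod_{j<i}f_j(a^j). \tag{2}
$$

Throughout we assume *positivity*: $p_i>0$ almost everywhere on $\{p_i^*>0\}$. This says that the history $a^i$ has positive probability given $H_{i-1}$ on the support used by the functional.

## 3. Representations and estimators

### 3.1 Weights

Say that an earlier variable $Z_j$ *conflicts* with $Z_i$ if $a^j$ is not a prefix of $a^i$. Let $J_i\subseteq\{1,\dots,i-1\}$ index these variables. All other densities cancel from $p_i^*/p_i$, so the density-based weights are $W_0=1$ and

$$
W_i=W_i^{(1)}=I_i\,\frac{p_i^*}{p_i}
=\frac{I_i}{\prod_{j\le i}\pi_j(a^i)}\prod_{j\in J_i}\frac{f_j(a^j)}{f_j(a^i)}. \tag{3}
$$

The regression-based weights $W_i^{(2)}$ are given by the last expression in (3), with each $f_j(b)$ replaced by

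$$
r_j(b)=\frac{g_j(b)}{g_{j-1}(b)\,\pi_j(b)}. \tag{4}
$$

When we use $W^{(2)}$, we assume that the probabilities in these ratios are positive. Up to factors equal to one, these are the weights (19)–(21) of Ou et al. (2026), in both their true and fitted forms.

### 3.2 A doubly robust sum

Take any weights of the form $V_i=I_i\,\omega_i(H_{i-1})$ and any functions $m_i=m_i(H_i)$ with $m_N=Y$. Define

$$
D(V,m)=m_0+\sum_{i=1}^N V_i\,(m_i-m_{i-1}), \tag{5}
$$

where a term with zero weight is read as zero.

**Lemma 1 (Double robustness).**

(a) *If every $m_i$ is $P^*$-integrable, then $PD(W,m)=\psi(P)$.*

(b) *If every $V_i(\mu_i-\mu_{i-1})$ is $P$-integrable, then $PD(V,\mu)=\psi(P)$.*

### 3.3 One-step estimators

We use the standard definition of the EIF in the nonparametric model (van der Vaart, 1998, Section 25.3). It is the mean-zero, square-integrable function $\Phi$ such that, for every bounded $s$ with $Ps=0$, the derivative of $\psi$ at $\epsilon=0$ along $dP_\epsilon=(1+\epsilon s)\,dP$ equals $P(s\Phi)$. Such scores are dense among all mean-zero, square-integrable functions. Hence $\Phi$ is unique, and admitting more submodels cannot produce a different gradient.

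**Theorem 1 (Efficient influence function).** *Suppose that*

$$
\Phi=\mu_0-\psi(P)+\sum_{i=1}^N W_i\,(\mu_i-\mu_{i-1})
$$

*is square-integrable. Then $\Phi$ is the EIF of $\psi$ at $P$. Moreover, $W_i^{(2)}=W_i^{(1)}$ almost surely, so either set of weights gives the same function.*

Lemma 1 and Theorem 1 are proved in Appendix S2.1.

There are two ways to fit $\Phi$. The **density-based** fit ($\ell=1$) estimates the $\pi_j$, the $f_j$ and $\mu_{N-1}$, and obtains the earlier regressions from

$$
\widehat\mu_{i-1}=\int\widehat\mu_i\,\widehat f_i(a^i)\,d\nu_i,\qquad 1\le i<N. \tag{6}
$$

The **regression-based** fit ($\ell=2$) estimates the $\pi_j$, the $g_j$ and $\mu_0,\dots,\mu_{N-1}$ directly. In both cases $\widehat\mu_N=Y$, and fitted probabilities lie in $[0,1]$. Write $\widehat D_\ell=D(\widehat W^{(\ell)},\widehat\mu)$ and $\widehat\Phi_\ell=\widehat D_\ell-P_n\widehat\mu_0$. The one-step estimator is

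$$
\widehat\psi_\ell=P_n\widehat\mu_0+P_n\widehat\Phi_\ell=P_n\widehat D_\ell .
$$

Its cross-fitted version evaluates $\widehat D_\ell$ on each fold with nuisance functions fitted on the other folds.

## 4. Inference and asymptotic properties

Adding and subtracting terms gives

$$
\widehat\psi_\ell-\psi(P)=P_n\Phi+(P_n-P)(\widehat\Phi_\ell-\Phi)+\mathrm{Rem}_\ell,
\qquad \mathrm{Rem}_\ell=P\widehat D_\ell-\psi(P). \tag{7}
$$

Let $\|\cdot\|$ be the $L^2(P)$ norm, maximized over the treatment histories at which a function is used. We adopt the regularity conditions in Appendix S2.3 of Ou et al. (2026), spelling out the integrability that they leave implicit. Under cross-fitting they apply to each fold.

- **(C1)** $\Phi$ and the summands of $\widehat D_\ell$ are square-integrable. For $\ell=1$, each $\widehat\mu_i$ is $P^*$-integrable.
- **(C2)** With probability tending to one, the true and fitted probabilities in the denominators of the weights are at least some $\delta>0$.
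- **(C3)** For $\ell=1$, the true and fitted density ratios are well defined. Each remainder term $P(\kappa ee')$, where $e,e'$ are nuisance errors and $\kappa$ is a product of nuisance functions and their reciprocals, is $O_p(1)\|e\|\|e'\|$.
- **(C4)** Either the estimator is cross-fitted with a fixed number of folds, or $\widehat\Phi_\ell-\Phi$ lies in a fixed Donsker class with probability tending to one.
- **(C5)** $\|\widehat\Phi_\ell-\Phi\|=o_p(1)$.

Ou et al. impose (C3) on remainder terms without listing their multipliers. We impose it on the terms of (S5), whose multipliers are explicit. Bounded multipliers suffice, and no lower bound on the densities is assumed.

Consider first the ***density-based estimator***. Put $e_i=\widehat f_i-f_i$ for $1\le i<N$ and $e_N=\widehat\mu_{N-1}-\mu_{N-1}$.

**Theorem 2.** *Under (C1)–(C3),*

$$
|\mathrm{Rem}_1|\le O_p(1)\sum_{i=1}^N\|e_i\|\Big\{\sum_{j\le i}\|\widehat\pi_j-\pi_j\|+\sum_{j\in J_i}\|e_j\|\Big\}. \tag{8}
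$$

*If (C4) and (C5) also hold and each product in (8) is $o_p(n^{-1/2})$, then $\widehat\psi_1-\psi(P)=P_n\Phi+o_p(n^{-1/2})$, and $\sqrt n\{\widehat\psi_1-\psi(P)\}\rightsquigarrow N(0,P\Phi^2)$.*

This contains Theorem 2 of Ou et al. They divide $Z_1,\dots,Z_N$ into $S+1$ classes, with the assignments in each class being prefixes of one common vector. Their exponent conditions make two kinds of product $o_p(n^{-1/2})$: every $\|\widehat\pi_j-\pi_j\|\|e_i\|$, and every $\|e_j\|\|e_i\|$ with $Z_j$ and $Z_i$ in different classes. Variables in one class never conflict, so these include all the products in (8).

For the two corollaries, assume (C1)–(C4), and assume that $\|\widehat D_\ell\|$ and the norms of all nuisance errors are $O_p(1)$. This allows convergence to misspecified limits. A nuisance estimator is *consistent* if the norm of its error is $o_p(1)$. Form $S+2$ blocks: one for the treatment mechanisms, and one for the nuisance functions of each class, with $\mu_{N-1}$ in the class of $Y$.

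**Corollary 1.** *If every product in (8) involves at least one consistent estimator, then $\widehat\psi_1$ is consistent. This holds, in particular, if all but one of the $S+2$ blocks are consistently estimated.*

Now consider the ***regression-based estimator***.

**Theorem 3.** *Under (C1) and (C2),*

$$
|\mathrm{Rem}_2|\le O_p(1)\sum_{i=0}^{N-1}\|\widehat\mu_i-\mu_i\|\big\{\|\widehat g_i-g_i\|+\|\widehat\pi_{i+1}-\pi_{i+1}\|\big\}. \tag{9}
$$

*If (C4) and (C5) also hold and each product in (9) is $o_p(n^{-1/2})$, then $\widehat\psi_2-\psi(P)=P_n\Phi+o_p(n^{-1/2})$, and $\sqrt n\{\widehat\psi_2-\psi(P)\}\rightsquigarrow N(0,P\Phi^2)$.*

There is no error in $g_0$ or in the mechanism of an inserted treatment. The remaining products in (9) are exactly those controlled by the three rate conditions in Theorem 3 of Ou et al.

**Corollary 2.** *If every product in (9) involves at least one consistent estimator, then $\widehat\psi_2$ is consistent. This holds, in particular, if for some $t\in\{0,\dots,N\}$ the estimators $\widehat\mu_i$ for $i\ge t$, $\widehat g_i$ for $i<t$, and $\widehat\pi_i$ for $i\le t$ are consistent.*

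The cases $t=0$, $0<t<N$ and $t=N$ are the three regimes of their Corollary 2. Appendix S2.2 proves the results of this section.

## 5. Discussion

The three theorems are three uses of Lemma 1. Part (a) gives the density-based remainder, and part (b) gives the regression-based remainder. Applying (a) under one law and (b) under another gives the EIF. The last step needs only double robustness and continuity of the weights along the submodel, so it may shorten other derivations as well.

The bound (8) also explains blockwise robustness. Two density errors are multiplied only when the assigned histories conflict, and a treatment mechanism is paired only with later variables. Neither statement refers to a partition. We have not shown that these conditions are necessary, and we have not revisited the identification result or the sensitivity analysis of Ou et al.

## Supplementary Materials

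### S1. Glossary

In this table, $i=R_1+\dots+R_{k-1}+r$ and $N=1+R_1+\dots+R_K$.

| Ou et al. (2026) | This paper |
|---|---|
| $C,\ X_{k,r},\ Y$ | $Z_0,\ Z_i,\ Z_N$ |
| $\mathbf a_{X_{k,r}},\ \mathbf a_Y$ | $a^i,\ a^N$, with zeros at inserted treatments |
| $\pi_k$ | $\pi_i$ for $r=1$ |
| $f_{k,r},\ g_{k,r},\ \mu_{k,r},\ W_{k,r}^{(\ell)}$ | $f_i,\ g_i,\ \mu_i,\ W_i^{(\ell)}$ |
| $g_{k,r-1}$, including the derived $g_{k,0}$ | $g_{i-1}\pi_i$ |
| $\mu_{1,0},\ \mu_{K,R_K},\ W_Y^{(\ell)}$ | $\mu_0,\ \mu_{N-1},\ W_N^{(\ell)}$ |
| $\psi^+(\widehat Q_\ell)$ | $\widehat\psi_\ell$ |

### S2. Proofs

#### S2.1 Estimation results

**Proof of Lemma 1.** On $\{I_i=1\}$, the weight $W_i$ turns the density $p_i$ of $H_{i-1}$ into $p_i^*$, by positivity. Given $H_{i-1}$ and $I_i=1$, the variable $Z_i$ already has its $P^*$-conditional law. Hence, for $P^*$-integrable $h$,

$$
P\{W_i\,h(H_i)\}=P^*h(H_i). \tag{S1}
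$$

It follows that $PD(W,m)=P^*\{m_0+\sum_i(m_i-m_{i-1})\}=P^*Y$, which is (a).

By (1), each $V_i(\mu_i-\mu_{i-1})$ has mean zero given $(I_i,H_{i-1})$. Thus $PD(V,\mu)=P\mu_0=\psi(P)$, which is (b). ∎

**Proof of Theorem 1.** Let $dP_\epsilon=(1+\epsilon s)\,dP$, with $s$ bounded and $Ps=0$. Each conditional law under $P_\epsilon$ is the corresponding law under $P$, multiplied by a ratio of two conditional expectations of $1+\epsilon s$. This ratio is $1+O(\epsilon)$, uniformly in the data. The weights and $P^*$ are built from finitely many conditional laws, so

$$
W_{i,\epsilon}=\{1+O(\epsilon)\}W_i,\qquad dP_\epsilon^*=\{1+O(\epsilon)\}\,dP^*. \tag{S2}
$$

In particular, positivity and the integrability of the $\mu_i$ carry over to $P_\epsilon$.

Set $D_\epsilon=D(W_\epsilon,\mu)$, with the weights of $P_\epsilon$ and the regressions of $P$. By (S1) and (S2), its summands are $P$-integrable, and

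$$
P|D_\epsilon-D_0|\le O(|\epsilon|)\sum_iP^*|\mu_i-\mu_{i-1}|=O(\epsilon).
$$

Lemma 1(a), applied to $P_\epsilon$, gives $P_\epsilon D_\epsilon=\psi(P_\epsilon)$. Lemma 1(b), applied to $P$, gives $PD_\epsilon=\psi(P)$. Subtracting,

$$
\psi(P_\epsilon)-\psi(P)=(P_\epsilon-P)D_\epsilon=\epsilon P(sD_\epsilon)=\epsilon P(sD_0)+O(\epsilon^2). \tag{S3}
$$

Now $\Phi=D_0-\psi(P)$ has mean zero by Lemma 1, and $P(sD_0)=P(s\Phi)$. So $\Phi$ is the EIF.

Finally, the denominator in (4) is $P(\mathbf A_j=b_{1:j}\mid H_{j-1})$. By Bayes' rule, $r_j(b)$ is $f_j(b)$ divided by the density of $Z_j$ given $H_{j-1}$ alone. That density does not depend on $b$, so it cancels from (3), and $W_i^{(2)}=W_i^{(1)}$. ∎

*Remark (other submodels).* Theorem 1 does not need this remark, which shows that the subtraction is not tied to linear paths. Take any submodel with densities $q_\epsilon$ that is differentiable in quadratic mean with score $s$. Suppose that Lemma 1 applies to $D_\epsilon$ under both laws and that $(P+P_\epsilon)D_\epsilon^2$ stays bounded. Under positivity, uniformly bounded outcomes and weights suffice. Then

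$$
\frac{\psi(P_\epsilon)-\psi(P)}{\epsilon}
=\int D_\epsilon(\sqrt{q_\epsilon}+\sqrt{q_0})\cdot\frac{\sqrt{q_\epsilon}-\sqrt{q_0}}{\epsilon}.
$$

All marginal densities converge in $L^1$. The $P_\epsilon^*$-density of $H_{i-1}$ therefore converges in measure wherever its limit is positive, by positivity, and hence in $L^1$ by Scheffé's lemma. So $W_{i,\epsilon}\to W_i$ and $D_\epsilon\to D_0$ in $P$-probability. The first factor in the integral is bounded in $L^2$, so it converges weakly on $\{q_0>0\}$ to $2D_0\sqrt{q_0}$. The second converges in $L^2$ to $s\sqrt{q_0}/2$. The limit is again $P(s\Phi)$.

#### S2.2 Inference results

Fitted functions are held fixed in all expectations under $P$.

**Density-based estimator: proof of (8).** Lemma 1(a) gives $\psi(P)=PD(W,\widehat\mu)$. Hence

$$
\mathrm{Rem}_1=\sum_{i=1}^NP\{(\widehat W_i-W_i)(\widehat\mu_i-\widehat\mu_{i-1})\}. \tag{S4}
$$

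Condition the $i$th term on $(I_i,H_{i-1})$. By (1) and (6), this replaces $\widehat\mu_i-\widehat\mu_{i-1}$ with $-\Delta_i$, where

$$
\Delta_i=\int\widehat\mu_i\,e_i(a^i)\,d\nu_i\quad(i<N),\qquad \Delta_N=e_N .
$$

By (3), $W_i$ is $I_i$ times a product of factors $x^{\pm1}$. Here $x$ runs over $\pi_j(a^i)$ for $j\le i$, and over $f_j(a^j)$ and $f_j(a^i)$ for $j\in J_i$. Replace these factors by their estimates one at a time. This gives $\widehat W_i-W_i=\sum_xc_{i,x}(\widehat x-x)$. The coefficient $c_{i,x}$ is $I_i$ times the other factors as they stand when $x$ is replaced, with an extra factor $-1/(x\widehat x)$ if $x$ is a denominator. Therefore

$$
\mathrm{Rem}_1=-\sum_{i=1}^N\sum_xP\{c_{i,x}\,(\widehat x-x)\,\Delta_i\}. \tag{S5}
$$

Each term has the form $P\{\kappa(\widehat x-x)e_i\}$, with $\kappa=c_{i,x}\widehat\mu_i/f_i(a^i)$ for $i<N$ and $\kappa=c_{N,x}$ for $i=N$. If $\widehat f_i$ puts mass outside the support of $f_i$, this notation stands for the integral in (S5). Condition (C3) bounds the term by $O_p(1)\|\widehat x-x\|\|e_i\|$, and summing gives (8). ∎

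**Regression-based estimator: proof of (9).** For $0\le i<N$, put

$$
u_i=g_i(a^i)=E(I_i\mid H_i),\qquad
v_i=g_i(a^{i+1})\,\pi_{i+1}(a^{i+1})=E(I_{i+1}\mid H_i),
$$

and define $\widehat u_i,\widehat v_i$ from the fitted $g$ and $\pi$. Substituting (4) for $f_j$ in (2) turns $p_i$ into the telescoping product $v_{i-1}$, and turns $p_i^*$ into $\prod_{1\le j<i}u_j/v_{j-1}$. This cancellation is algebraic, so it holds for the fitted functions too:

$$
\widehat W_i=I_i\widehat w_i,\qquad \widehat w_i=\prod_{j=0}^{i-1}\frac{\widehat u_j}{\widehat v_j}.
$$

If $a^j$ is a prefix of $a^{j+1}$, the common factor $\widehat g_j$ is cancelled from $\widehat u_j/\widehat v_j$. By (C2), $\widehat w_i\le\delta^{-2i}$ with probability tending to one.

Let $\eta_i=\widehat\mu_i-\mu_i$, so that $\eta_N=0$. We may assume $\|\eta_i\|<\infty$. Then (C1) and the boundedness of the weights allow Lemma 1(b), which gives $\psi(P)=PD(\widehat W,\mu)$. Collect the coefficient of each $\eta_i$, condition on $H_i$, and use $\widehat w_i\widehat u_i=\widehat w_{i+1}\widehat v_i$:

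$$
\begin{aligned}
\mathrm{Rem}_2&=\sum_{i=0}^{N-1}P\{(\widehat W_i-\widehat W_{i+1})\eta_i\}
=\sum_{i=0}^{N-1}P\{(\widehat w_iu_i-\widehat w_{i+1}v_i)\eta_i\}\\
&=\sum_{i=0}^{N-1}P\big[\{\widehat w_{i+1}(\widehat v_i-v_i)-\widehat w_i(\widehat u_i-u_i)\}\eta_i\big].
\end{aligned} \tag{S6}
$$

Probabilities lie in $[0,1]$, so $\|\widehat u_i-u_i\|$ and $\|\widehat v_i-v_i\|$ are both at most $\|\widehat g_i-g_i\|+\|\widehat\pi_{i+1}-\pi_{i+1}\|$. The Cauchy–Schwarz inequality gives (9). ∎

**Completion of Theorems 2 and 3.** The rate conditions make $\mathrm{Rem}_\ell=o_p(n^{-1/2})$. It remains to bound the middle term of (7), which equals $(P_n-P)(\widehat D_\ell-D_0)$.

Under cross-fitting, condition on a fold's training data. That fold's contribution has mean zero and variance at most $\|\widehat\Phi_\ell-\Phi\|^2/n$. It is therefore $o_p(n^{-1/2})$ by (C5) and Chebyshev's inequality.

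Without cross-fitting, we use Lemma 19.24 of van der Vaart (1998): if random functions $h_n$ lie in a fixed $P$-Donsker class and $\|h_n\|=o_p(1)$, then $(P_n-P)h_n=o_p(n^{-1/2})$. We apply it to $h_n=\widehat\Phi_\ell-\Phi$ on the event in (C4).

In both cases (7) reduces to $P_n\Phi+o_p(n^{-1/2})$, and the central limit theorem finishes the proof. ∎

**Proof of Corollaries 1 and 2.** We have $\widehat\psi_\ell-\psi(P)=(P_n-P)\widehat D_\ell+\mathrm{Rem}_\ell$. The first term is $O_p(n^{-1/2})$, by Chebyshev's inequality under cross-fitting and by the Donsker property otherwise. Each product in (8) or (9) has one factor that is $o_p(1)$ and one that is $O_p(1)$, so $\mathrm{Rem}_\ell=o_p(1)$.

For the special case in Corollary 1, the two factors of any product in (8) belong to different blocks. For the special case in Corollary 2, the first factor of the $i$th term of (9) is $o_p(1)$ when $i\ge t$, and the second is $o_p(1)$ when $i<t$. ∎

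### S3. An illustration of multiple robustness

We revisit the example with nonunique partitions in Appendix S3.3 of Ou et al. (2026), in their indexing. The variables $X_{1,1},X_{1,2},X_{2,1},X_{2,2},X_{3,1},Y$ receive the histories

$$
(0),\quad(1),\quad(0,0),\quad(0,1),\quad(1,0,0),\quad(1,1,1).
$$

The only pairs without a conflict are $X_{1,1}$ with $X_{2,1}$ or $X_{2,2}$, and $X_{1,2}$ with $X_{3,1}$ or $Y$. By Corollary 1, $\widehat\psi_1$ is consistent whenever the misspecified functions lie within one of the sets

$$
\begin{gathered}
\{\pi_1,\pi_2,\pi_3\},\quad\{f_{1,2},\mu_{3,1}\},\quad\{f_{1,1},f_{2,1},\pi_3\},\quad\{f_{1,1},f_{2,2},\pi_3\},\quad\{f_{1,2},f_{3,1}\},\\
\{f_{1,1},\pi_2,\pi_3\},\quad\{f_{1,2},\pi_2,\pi_3\}.
\end{gathered}
$$

Ou et al. reach the first five by comparing four partitions and then relaxing the treatment mechanisms, and they note the sixth separately. All seven follow directly from (8).
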